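# Wigner-Dyson Singular-Value Statistics of Uncoupled Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wigner-Dyson statistics of singular values have been proposed as a test for dissipative quantum chaos. We prove that two open systems with no coupling at all can pass this test. We consider $H=A\otimes I+I\otimes B$, where $A$ is an $N\times N$ complex Ginibre matrix. The $k\times k$ matrix $B$ is quantitatively irreducible, its norm is below a small constant, and $k\le N^{1+c}$ for an absolute constant $c>0$. At a fixed point in the bulk, the singular values of $H$ converge to the sine process of the Gaussian unitary ensemble. For example, $B$ may be a small multiple of an independent Ginibre matrix of the same size, or may describe noninteracting spins that make up half of the system. In both examples, we also prove that the complex eigenvalues are Poissonian. The case of equal sizes has only as many random parameters as levels, up to a constant factor. We treat it by showing that the Gaussian covariance becomes isotropic in a narrow spectral window, apart from a rigid shift of the spectrum.

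## I. Introduction

Level statistics are the standard test of quantum chaos. Chaotic Hamiltonians are expected to follow random-matrix theory [1], and integrable ones to have Poissonian levels [2]. One requirement on such a test is that it should recognize a system made of two large uncoupled parts. The levels of such a system are sums of the levels of its parts, and they do not repel.

For open systems, the test was first extended to complex eigenvalues [3]. Kawabata, Xiao, Ohtsuki, and Shindou [4] proposed using singular values instead. They classified the statistics in all 38 symmetry classes and found them numerically in nonintegrable spin chains. The method has since been applied to many-body localization [5]. However, numerical studies have also found Wigner-Dyson singular values in the quadratic non-Hermitian Sachdev-Ye-Kitaev model [6], and in models whose eigenvalues indicate localization [7]. Numerics cannot decide whether this persists for large systems.

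In this work, we prove that it persists for two uncoupled systems. One is a complex Ginibre matrix. The other is irreducible, has a bandwidth smaller by a constant factor, and has a dimension that may equal or slightly exceed that of the first. The total system has Wigner-Dyson singular values (Theorem 1). In the two examples of Table I, it also has Poissonian eigenvalues (Corollary 3).

**Table I.** Local statistics of $A\otimes I+I\otimes B$ for a complex Ginibre matrix $A$, small $\|B\|$, and $1\ll k\le N^{1+c}$.

| Second subsystem $B$ | Conserved operators | Eigenvalues | Singular values |
|---|---|---|---|
| Independent Ginibre matrix | $A$ and $B$ | Poisson | Sine process |
| $\log_2k$ noninteracting spins | $A$ and every single-spin term | Poisson | Sine process |

The closest rigorous result is due to Guionnet, Huang, and Wang [8]. They prove bulk universality for polynomials in Wigner matrices by analyzing Kronecker matrices [9] with coefficients of *fixed* size. We follow them in using irreducibility to stabilize the Dyson equation, and in identifying the limit through the loop equations of Bourgade and Huang [10]. For $k\asymp N$, we know of results only on much coarser scales, namely strong convergence [11] and resolvent estimates at a fixed spectral parameter [12].

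Equal sizes bring two difficulties. First, the parameter $k/N$ that controls the comparison with free probability [13] is not small. Second, the argument of Ref. [8] replaces the reduced density matrix of each eigenvector by its mean, which fails at $k=N$ even for a Haar-random vector. We instead follow the four-index covariance tensor from macroscopic to nearly microscopic scales. For this we use a characteristic flow, a tool developed for other models [14].

Section II defines the model. Section III states the theorem and derives it from an estimate in a spectral window. Section IV treats the examples, and Sec. V discusses the scope of the result. Appendices A–C prove the window estimate.

## II. Uncoupled non-Hermitian systems

Let $A$ be an $N\times N$ matrix of independent centered complex Gaussian entries with variance $1/N$. For a $k\times k$ matrix $B$, we study
$$H=A\otimes I_k+I_N\otimes B .\tag{1}$$
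The two terms commute, and the eigenvalues of $H$ are the sums of those of $A$ and $B$.

Singular values respect unitary decompositions of $B$. We measure the absence of such decompositions by
$$g(B)=\min\big\{\|[B,Y]\|_2+\|[B^\dagger,Y]\|_2:\ \operatorname{Tr}Y=0,\ \|Y\|_2=1\big\},\tag{2}$$
with $g=1$ for $k=1$. Here $\|\cdot\|_p$ is the Schatten norm and $\|\cdot\|$ is the operator norm. A normal matrix with $k\ge2$ has $g=0$, whereas a generic non-normal matrix has $g>0$.

We write $X\lesssim Y$ for $X\le(\log N)^{O(1)}Y$, and $\tilde O(\cdot)$ for the corresponding error terms. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. A constant $C$ in an exponent is absolute. Other constants may depend on fixed parameters.

## III. Singular-value statistics of uncoupled systems

### A. Universality

**Theorem 1.** *There is an absolute constant $c>0$, and for every $E\in(0,2)$ a constant $\varepsilon_0>0$, with the following property. Let $k=k_N\le N^{1+c}$, and let $B=B_N$ be deterministic with*
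$$\|B\|\le\varepsilon_0,\qquad g(B)\ge N^{-c}.$$
*Let $s_i$ be the singular values of $H$. As $N\to\infty$, the point process $\sum_i\delta_{\varrho_0(s_i-E)}$ converges in distribution, in the vague topology, to the $\mathrm{Sine}_2$ process of intensity $1/\pi$. The deterministic scale $\varrho_0=Nk\,[\sqrt{4-E^2}+O(\|B\|)]$ is defined below.*

### B. Hermitization

Put $n=2k$, $D=Nn$, and $\mathcal H=\mathbb C^N\otimes\mathbb C^n$, with $\mathbb C^n=\mathbb C^2\otimes\mathbb C^k$. We identify an $n\times n$ matrix $Y$ with $I_N\otimes Y$, also in traces and norms. We write $\langle Z\rangle=N^{-1}\operatorname{Tr}_{\mathbb C^N}Z$ for the normalized partial trace.

The numbers $\pm s_i$ are the eigenvalues of $\tilde A+\tilde B$, where
$$\tilde A=A\otimes\sigma_++A^\dagger\otimes\sigma_-,\qquad \tilde B=\sigma_+\otimes B+\sigma_-\otimes B^\dagger .$$
With $S_0[Y]=\sigma_+Y\sigma_-+\sigma_-Y\sigma_+$, the Dyson equation is
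$$M_0^{-1}=\tilde B-E-S_0[M_0].\tag{3}$$
Appendix A constructs a solution $M_0=(-E+i\sqrt{4-E^2})/2+O(\|B\|)$. We set $\varrho_0=\operatorname{Tr}\operatorname{Im}M_0$.

It is convenient to normalize by the positive matrix $W=S_0[\operatorname{Im}M_0]$:
$$K=W^{-1/2}(\tilde A+\tilde B-E)W^{-1/2}=K_0+\sum_\alpha g_\alpha X_\alpha .$$
The $g_\alpha$ are independent real standard Gaussians, and $X_\alpha=N^{-1/2}e_\beta\otimes\tau_a$. Here $e_\beta$ runs over an orthonormal basis of Hermitian $N\times N$ matrices, and $\tau_a=W^{-1/2}\sigma_aW^{-1/2}/\sqrt2$ for $a=x,y$. Define
$$S[Y]=\sum_a\tau_aY\tau_a,\quad M=W^{1/2}M_0W^{1/2},\quad V=\operatorname{Im}M,\quad\varrho=\operatorname{Tr}V\asymp D .$$
Then
$$\Sigma[Z]:=\sum_\alpha X_\alpha ZX_\alpha=S[\langle Z\rangle],\qquad K_0=M^{-1}+S[M],\qquad S[V]=I.\tag{4}$$

### C. Covariance in a spectral window

Fix
$$\delta=\tfrac1{10},\qquad d=N^{1/40},\qquad\eta_*=d/D,\qquad\gamma=N^{-3c}.$$
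We take $c$ so small that every factor $\gamma^{-C}$ below is at most $d^{1/100}$.

Let $G=(K-i\eta_*)^{-1}$ and $\hat Y=|G|^{1/2}Y|G|^{1/2}$. For operators on $\mathcal H\otimes\mathcal H$, the hat is taken in both factors, and $\mathbb F$ denotes the swap. For a function $f$ of $K$, put
$$\mathcal N(f)=\|f\|_1+\eta_*^{-1}\|(K-i\eta_*)f\|_2 .$$

**Proposition 2.** *Under the assumptions of Theorem 1, the following hold w.o.p. on an extension of the probability space.*

*(i) $|\operatorname{Tr}(G-M)|\le\gamma D$, and $|\operatorname{Tr}(\Sigma[G-M]f)|\lesssim\gamma\,\mathcal N(f)$ for all $f$.*

*(ii) Any given deterministic $n\times n$ matrix $Y$ with $\|Y\|=O(1)$ and $\operatorname{Tr}(VY)=0$ satisfies $\eta_*\|\hat Y\|_2\lesssim N^{-1/5}$.*

*(iii) There are random real numbers $c_\alpha,\sigma$ and a random Hermitian matrix $U$ with*
$$\|U-I\|+|\sigma\varrho-1|\lesssim\gamma,\qquad \kappa:=\varrho\sum_\alpha c_\alpha^2\lesssim\min(\gamma^{-C},nN^{-\delta}).$$
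*With $X_\alpha^\circ=X_\alpha-c_\alpha$, the operators*
$$\bar X=\sum_\alpha c_\alpha X^\circ_\alpha,\qquad\mathcal T=\sum_\alpha X_\alpha^\circ\otimes X_\alpha^\circ-\sigma(U\otimes U)\mathbb F$$
*satisfy $D|\operatorname{Tr}(\bar Xf)|\lesssim\gamma\,\mathcal N(f)$ for all $f$, and*
$$\eta_*\|\hat{\mathcal T}\|_2\lesssim\gamma^{-C}d^{-1},\qquad\eta_*\|\hat{\mathcal T}\|\lesssim\gamma^{-C}d^{-3/2}.\tag{5}$$

By definition, the covariance of $K$ decomposes as
$$\sum_\alpha X_\alpha\otimes X_\alpha=\sigma(U\otimes U)\mathbb F+\frac\kappa\varrho\,I+\bar X\otimes I+I\otimes\bar X+\mathcal T.\tag{6}$$
The first term is close to the covariance of the Gaussian unitary ensemble. The second is that of a rigid shift, and it need not be small when $k\asymp N$. The proposition says that the other terms are negligible in the window.

### D. Loop equations

We use the following case of Theorem 1.9 of Ref. [10]. Let $\{y_i\}$ be a finite random configuration depending on $N$. Let $s(z)=\sum_i(y_i-z)^{-1}+b_N$, with $b_N$ real and deterministic. Define
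$$\mathcal E_p(z_1,\dots,z_p)=[s(z_1)^2+1]\prod_{j=2}^ps(z_j)+\sum_{j=2}^p\sum_i\frac{\prod_{l\ne1,j}s(z_l)}{(y_i-z_1)(y_i-z_j)^2}.$$
If $\mathbb E\,\mathcal E_p\to0$ for every $p\ge1$, uniformly on compact subsets of $(\mathbb C\setminus\mathbb R)^p$, then $\sum_i\delta_{y_i}$ converges to $\mathrm{Sine}_2$ with intensity $1/\pi$.

We take $y_i$ to be the eigenvalues of $\varrho K$, and $b_N=-\operatorname{Re}\operatorname{Tr}M/\varrho$. Let $x$ be an independent centered Gaussian of variance $L^2$, where $L=d^{1/10}$ if $n\ge N^{\delta/2}$ and $L=N^{-\delta/4}$ otherwise. In both cases,
$$\kappa/L\lesssim\gamma,\qquad L/n\to0.\tag{7}$$
We first show that $\sum_i\delta_{y_i-x}$ converges to $\mathrm{Sine}_2$.

Consider $\zeta_j=x+z_j$ with $|\operatorname{Re}z_j|\le C_1$ and $1/C_1\le|\operatorname{Im}z_j|\le\varrho\eta_*$, where $C_1$ is fixed. Put
$$R_j=(K-\zeta_j/\varrho)^{-1},\qquad f=R_1-G,\qquad h_j=R_j^2/\varrho,$$
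$$\Theta=1+\max\{|s(x+i2^l)|:1\le2^l\le\varrho\eta_*\}.$$
We work on the event that Proposition 2 holds and $|x|\le L\log N$. All quantities have polynomially bounded moments, so its complement contributes negligibly to expectations.

For $1\le y\le O(d)$, there are $O(y\Theta)$ points within distance $y$ of $x$. Also, $s(i\varrho\eta_*)=i+O(\gamma)$ by (i). Summing over dyadic distances gives $|s(\zeta_j)|\lesssim\Theta$ and, for $F\in\{f,h_j\}$,
$$\|F\|\lesssim D,\qquad\mathcal N(F)\lesssim D\Theta,\qquad\|(K-i\eta_*)F\mathbf 1_{|K|>\eta_*}\|_2^2\lesssim d .$$
For two such functions $F,F'$, it follows that
$$|\operatorname{Tr}[(F\otimes F')\mathcal T]|+|\operatorname{Tr}[(F\otimes F')\mathcal T\mathbb F]|\lesssim\gamma^{-C}d^{-1/2}D\Theta^2 .\tag{8}$$
Indeed, each trace is a double sum over eigenvalues of $K$. The terms with both eigenvalues in $[-\eta_*,\eta_*]$ contribute $O(\eta_*^2\|\hat{\mathcal T}\|\|F\|_1\|F'\|_1)$. By the Cauchy-Schwarz inequality, the others contribute $\tilde O(\|\hat{\mathcal T}\|_2d^{3/2}\Theta)$. Equation (5) then gives Eq. (8).

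We integrate by parts along the vector field $v_\alpha=\operatorname{Tr}(X_\alpha f)$. Its Gaussian divergence is
$$\operatorname{div}v:=\sum_\alpha(g_\alpha v_\alpha-\partial_\alpha v_\alpha)=\operatorname{Tr}(Kf)+\operatorname{Tr}[(2\Sigma[G]-K_0)f]+\operatorname{Tr}(\Sigma[f]f).$$
Let $q=\operatorname{Tr}f/\varrho=s(\zeta_1)-s(i\varrho\eta_*)$. We evaluate the three terms in turn.

- The first equals $\zeta_1\operatorname{Tr}R_1/\varrho-i\eta_*\operatorname{Tr}G=\tilde O(d\Theta)$.
- Equation (4) gives $\operatorname{Tr}(VS[M])=\operatorname{Tr}M$ and $\operatorname{Tr}(VK_0)=\operatorname{Im}\operatorname{Tr}(S[M]M)=2\operatorname{Re}\operatorname{Tr}M$. Thus (ii) applies to $2S[M]-K_0-2i$. Together with (i), this shows that the second term is $2i\varrho q+\tilde O(\gamma D\Theta)$.
- By Eqs. (6) and (8), the third is $\varrho q^2+(\kappa/\varrho)\operatorname{Tr}f^2+\tilde O(\gamma D\Theta^2)$. Here $\operatorname{Tr}f^2/\varrho^2=s'(\zeta_1)+\tilde O(d^{-1/2}\Theta)$.

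Consequently,
$$\varrho^{-1}\operatorname{div}v=s(\zeta_1)^2+1+\kappa s'(\zeta_1)+\tilde O(\gamma\Theta^2).$$
Since $\partial_\alpha s(\zeta_j)=-\operatorname{Tr}(X_\alpha h_j)$, Eqs. (6) and (8) also give
$$-\varrho^{-1}\sum_\alpha v_\alpha\partial_\alpha s(\zeta_j)=\sum_i\frac1{(y_i-\zeta_1)(y_i-\zeta_j)^2}+\kappa qs'(\zeta_j)+\tilde O(\gamma\Theta^2).$$
With $P=\prod_{j\ge2}s(\zeta_j)$, the identity $\mathbb E[P\operatorname{div}v]=\mathbb E\sum_\alpha v_\alpha\partial_\alpha P$ becomes
$$\mathbb E\,\mathcal E_p(\zeta_1,\dots,\zeta_p)+\mathbb E[\kappa\,\partial_x(qP)]=\tilde O(\gamma\,\mathbb E\Theta^{p+1}).\tag{9}$$
The rigid shift appears as a total derivative in $x$. Since $\kappa$ is independent of $x$, this term equals $\mathbb E[\kappa xqP]/L^2$. By Eq. (7), it can be absorbed into the error.

It remains to bound $\Theta$. Take $\zeta_1=x+i2^l$ and $P=s^{r-2}\bar s^{\,r}$, where $s=s(\zeta_1)$ and $r\ge2$. The sums over $i$ in $\mathcal E_p$ are then bounded by $|s|$. Equation (9) and Young's inequality give
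$$\mathbb E|s|^{2r}\le C_r+\tilde O(\gamma\,\mathbb E\Theta^{2r}).$$
Summing over the $O(\log N)$ values of $l$ yields $\mathbb E\Theta^{2r}\lesssim1$. Hence $\mathbb E\,\mathcal E_p\to0$, and $\sum_i\delta_{y_i-x}$ converges to $\mathrm{Sine}_2$.

### E. Removal of the shift

Replace $A$ by $A/(1-\epsilon)$. By Sylvester's law of inertia, the number of eigenvalues of the Hermitized matrix below $E+y/\varrho_0$ equals the number of negative eigenvalues of
$$K-\epsilon K_0-(1-\epsilon)(y/\varrho_0)W^{-1}.\tag{10}$$
We have $\operatorname{Tr}(VW^{-1})=\varrho_0$. For $\varepsilon_0\le E/2$, we also have $-\operatorname{Tr}(VK_0)\asymp D$. Choose $\epsilon=x/\operatorname{Tr}(VK_0)$.

Apply (ii) to the centered versions of $K_0$ and $W^{-1}$. For $|y|\le\log N$, the matrix (10) then lies between the two matrices
$$K-[x+(1-\epsilon)y]/\varrho\pm N^{-1/6}(|K|+\eta_*).$$
Since $N^{-1/6}d\to0$, the counting function lies between those of $\{y_i-x\}$ at $y\pm o(1)$. The rescaled singular values for $A/(1-\epsilon)$ therefore converge to $\mathrm{Sine}_2$.

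The total-variation distance between the laws of $A/(1-\epsilon)$ and $A$ is $O(N\,\mathbb E|\epsilon|)=O(L/n)$. It tends to zero by Eq. (7). This proves Theorem 1, given Proposition 2. ∎

## IV. Dissipative quantum chaos

We apply the theorem to two subsystems $B$, each independent of $A$.

- **Random matrix:** $B=\varepsilon A'$, where $A'$ is a $k\times k$ complex Ginibre matrix with entry variance $1/k$.
- **Free spins:** $k=2^\ell$ and
$$B=\frac\varepsilon\ell\sum_{j=1}^\ell\big[\theta_j\sigma_j^z-i\theta_j'(\sigma_j^z+\sigma_j^x)\big],$$
where all $\theta_j,\theta'_j$ are independent and uniform on $[1,2]$. Up to a constant, this describes spins with local fields and state-dependent loss.

**Corollary 3.** *In either example, let $k\to\infty$ with $k\le N^{1+c}$. Fix $E\in(0,2)$, $0<\varepsilon\le\varepsilon_0/5$, and $z\in\mathbb C$ with $|z|<1-5\varepsilon$. Then the singular values of $H$ near $E$, rescaled as in Theorem 1, converge to $\mathrm{Sine}_2$. For the eigenvalues $\lambda_i$ of $H$, the process $\sum_i\delta_{\sqrt{Nk}(\lambda_i-z)}$ converges to the Poisson process on $\mathbb C$ of intensity $1/\pi$.*

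In both examples, $\|B\|\le5\varepsilon$ with probability tending to one. For the singular values, it therefore suffices to bound $g(B)$ and condition on $B$.

### A. Two random matrices

We use a quantum-expander argument (compare Ref. [15]). The projections of rank $r\le k/2$ have an operator-norm $\epsilon$-net of size $(C/\epsilon)^{2r(k-r)}$ [16]. For a fixed projection $p$, the variable $2k\|[A',p]\|_2^2$ is chi-square with $4r(k-r)$ degrees of freedom. Hence
$$\mathbb P\big(\|[A',p]\|_2\le10\epsilon\sqrt r\big)\le(C\epsilon)^{4r(k-r)}.$$
Take $\epsilon$ to be a small constant, and use a union bound together with $\|A'\|\le3$. With probability tending to one, every such projection satisfies $\|[A',p]\|_2^2\ge\epsilon^2r$.

For Hermitian $Y$ with eigenvalues $y_i$, we have $\|[A',Y]\|_2^2=\sum_{ij}|A'_{ij}|^2(y_i-y_j)^2$ in its eigenbasis. This is the Dirichlet form of a weighted graph with bounded degrees and edge expansion at least $\epsilon^2$. For traceless $Y$, Cheeger's inequality bounds it below by a constant times $\|Y\|_2^2$. Splitting a general $Y$ into Hermitian parts shows that $g(B)$ is bounded below by a constant.

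### B. Free spins

With probability tending to one, the $\theta_j$ are $\ell^{-3}$-separated. Let $e=\|[B,Y]\|_2+\|[B^\dagger,Y]\|_2$. The operators $Z=\sum_j\theta_j\sigma^z_j$ and $Z'=\sum_j\theta_j'(\sigma_j^z+\sigma_j^x)$ have commutators of size $O(\ell e)$ with $Y$. Therefore
$$e^{itZ}Z'e^{-itZ}=\sum_j\theta'_j\big(\sigma_j^z+e^{2it\theta_j}\sigma_j^++e^{-2it\theta_j}\sigma_j^-\big)$$
has a commutator of size $O(\ell^2(1+|t|)e)$.

Integrating against a Schwartz function that selects one frequency gives $\|[\sigma_j^\pm,Y]\|_2\le\ell^{O(1)}e$. Now average $Y$ over conjugation by Pauli matrices, one site at a time. This maps a traceless $Y$ to zero and changes it by at most $\ell^{O(1)}e$. Thus $g(B)\ge\ell^{-O(1)}$.

### C. Complex eigenvalues

In both examples, the eigenvalues $b_j$ of $B$ obey
$$\mathbb E\,\#\{j\ne l:|b_j-b_l|\le r\}\lesssim k^2r^2.\tag{11}$$
For the Ginibre matrix, the two-point function is at most the product of the one-point functions, which gives Eq. (11). For the spins, the single-spin eigenvalues $\pm(\theta_j^2-2\theta_j'^2-2i\theta_j\theta_j')^{1/2}$ are independent across sites and have bounded planar densities.

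Let $\mathcal U$ be a finite union of rectangles, and put $\mathcal U_j=z-b_j+\mathcal U/\sqrt{Nk}$. We must count the eigenvalues of $A$ in these $k$ sets. On compact subsets of the open unit disk, the Ginibre kernel has modulus $(N/\pi)e^{-N|\lambda-\lambda'|^2/2}$, up to an exponentially small error. The mean count therefore tends to $|\mathcal U|/\pi$. By Eq. (11), overlaps of the $\mathcal U_j$ contribute $\tilde O(1/N)$.

Given $B$, the count in $\bigcup_j\mathcal U_j$ is a sum of independent Bernoulli variables [17]. The sum of their squared parameters is the squared Hilbert-Schmidt norm of the restricted kernel. By Eq. (11), its mean is $\tilde O(1/k+1/N)$. More precisely, the terms $j=l$ give $O(1/k)$ and the others give $\tilde O(1/N)$, so it tends to zero. The count is thus asymptotically Poisson. Convergence of means and void probabilities proves the corollary. ∎

## V. Discussions

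Wigner-Dyson singular values do not show that the parts of an open system interact. They also do not exclude an extensive number of conserved operators, since half of the spins may be free. The reason is visible in Eq. (2). A conserved operator commutes with $H$, but a block decomposition of the singular-value problem needs an operator that also commutes with $H^\dagger$. This is consistent with the symmetry classification of Ref. [4], and it limits the use of that classification as a test for nonintegrability.

The theorem concerns class A, and one subsystem is a Gaussian random matrix. We have not treated equal bandwidths, identical particles, or other symmetry classes. In particular, the numerical finding of Ref. [6] for the Sachdev-Ye-Kitaev model remains unproved.

The hard edge $E=0$ is excluded for a structural reason. At $E=0$, the argument in Appendix A no longer forces the same operator to commute with both $B$ and $B^\dagger$. This suggests that the smallest singular values remain sensitive to non-unitary conservation laws.

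## Appendix A: Dyson equation

**Lemma 4.** *For small $\varepsilon_0$, Eq. (3) has a solution $M_0=m_0+O(\|B\|)$, where $m_0=(-E+i\sqrt{4-E^2})/2$. For $t\in[0,1]$, the map $Y\mapsto Y-tMS[Y]M$ has a bounded inverse in both $\|\cdot\|$ and $\|\cdot\|_2$. For $M'\in\{M,M^\dagger\}$,*
$$\min_{z\in\mathbb C}\|Y-zV\|_2\le CN^{2c}\,\|Y-M'S[Y]M'^\dagger\|_2.\tag{A1}$$

*Proof.* We have $S_0^3=S_0$, $|m_0|=1$, and $m_0^2\ne\pm1$. Hence $1-tm_0^2S_0$ has a uniformly bounded inverse in both norms. With $M_0=m_0+Y$, Eq. (3) reads
$$Y-m_0^2S_0[Y]=m_0S_0[Y]Y-m_0\tilde B(m_0+Y).$$
The contraction principle gives the solution. A Neumann series and conjugation by $W^{1/2}$ give the second statement.

We prove Eq. (A1) before this conjugation, with $M'\in\{M_0,M_0^\dagger\}$ and $V_0=\operatorname{Im}M_0$. Equation (3) gives $M'WM'^\dagger=M'^\dagger WM'=V_0$. Put $L_\pm=V_0^{-1/2}M'\sigma_\pm V_0^{1/2}$ and $P=V_0^{1/2}WV_0^{1/2}$. Then $\sum L_\pm L_\pm^\dagger=I$ and $\sum L_\pm^\dagger PL_\pm=P$.

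Write $Y=V_0^{1/2}XV_0^{1/2}$. After subtracting a multiple of $V_0$, we may assume $\operatorname{Tr}(PX)=0$. Expanding the commutators gives
$$e^2:=\sum_\pm\operatorname{Tr}\big(P[L_\pm,X][L_\pm,X]^\dagger\big)=2\operatorname{Re}\operatorname{Tr}\Big[P\Big(X-\sum_\pm L_\pm XL_\pm^\dagger\Big)X^\dagger\Big].\tag{A2}$$

Let $\approx$ denote equality up to $O(e)$ in $\|\cdot\|_2$. The matrix $X'=V_0^{1/2}XV_0^{-1/2}$ satisfies $M'\sigma_\pm X'\approx X'M'\sigma_\pm$. Multiplying on the right by $\sigma_\pm$ shows that $X'\approx X_1:=\operatorname{diag}(x_1,x_2)$ is nearly block diagonal.

With $X_2=\operatorname{diag}(x_2,x_1)$, we then have $M'X_2\approx X_1M'$. This implies both $S_0[M']X_1\approx X_2S_0[M']$ and $M'^{-1}X_1\approx X_2M'^{-1}$. Adding them and using Eq. (3) gives
$$(\tilde B-E)X_1\approx X_2(\tilde B-E).$$
Since $E\neq0$, the diagonal blocks give $x_1\approx x_2$. The other blocks give $[B,x_2]\approx0$ and $[B^\dagger,x_1]\approx0$. Thus $X$ is within $O(N^ce)$ of a scalar, and $\operatorname{Tr}(PX)=0$ yields $\|X\|_2=O(N^ce)$. Substitution in Eq. (A2) proves Eq. (A1). ∎

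## Appendix B: Local law and spectral gap

Let $b_\alpha(t)$ be independent Brownian motions with $b_\alpha(1)=g_\alpha$. For $t\in[0,1]$ and $u\in[0,3]$, define
$$K(t)=K_0-(1-t)S[\operatorname{Re}M]+\sum_\alpha b_\alpha(t)X_\alpha,$$
$$G_t(u)=[K(t)-i(1-t+u)]^{-1},\qquad\Delta_t(u)=\langle G_t(u)\rangle-M .$$
Then $K(1)=K$ and $G_0(0)=M$, and $\sup_t\|K(t)\|=O(1)$ w.o.p. Itô's formula gives
$$dG_t=-\sum_\alpha G_tX_\alpha G_t\,db_\alpha+G_tS[\Delta_t]G_t\,dt.\tag{B1}$$

In this appendix we prove estimates at fixed $t$, writing $b_\alpha(t)=\sqrt t\,g_\alpha$. A polynomially fine grid and the modulus of continuity of Brownian motion make them simultaneous in all parameters.

### 1. Gaussian divergences

Let $\mathcal L=\sum_\alpha(g_\alpha\partial_\alpha-\partial_\alpha^2)$, and let $\|F\|_{L^p}=(\mathbb E\operatorname{Tr}|F|^p)^{1/p}$. The following argument is related to the semigroup method for matrix concentration [18].

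**Lemma 5.** *Let $v_\alpha$ be smooth Hermitian matrix functions whose derivatives have polynomial growth, and let $F=\operatorname{div}v$. For integers $p\ge1$,*
$$\|F\|_{L^{2p}}^3\le4p\,\Big\|\sum_\alpha v_\alpha^2\Big\|_{L^p}\|\mathcal LF\|_{L^{2p}}.$$

*Proof.* Let $f_i$ be the eigenvalues of $F$, and put $\pi_{ij}=(f_i^{2p-1}-f_j^{2p-1})/(f_i-f_j)$. Then $0\le\pi_{ij}\le2p(f_i^{2p-2}+f_j^{2p-2})$. Integration by parts gives, in the eigenbasis of $F$,
$$\mathbb E\operatorname{Tr}F^{2p}=\mathbb E\sum\pi_{ij}(v_\alpha)_{ji}(\partial_\alpha F)_{ij},\qquad\mathbb E\operatorname{Tr}(F^{2p-1}\mathcal LF)=\mathbb E\sum\pi_{ij}|(\partial_\alpha F)_{ij}|^2.$$
By the Cauchy-Schwarz inequality,
$$(\mathbb E\operatorname{Tr}F^{2p})^2\le4p\,\mathbb E\operatorname{Tr}\Big(F^{2p-2}\sum_\alpha v_\alpha^2\Big)\,\mathbb E\operatorname{Tr}(F^{2p-1}\mathcal LF).$$
Hölder's inequality finishes the proof. ∎

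We apply the lemma to Hermitian dilations with $p$ large. All dimensions and moments below are polynomial in $N$. Thus, if $\|\sum v_\alpha v_\alpha^\dagger\|+\|\sum v_\alpha^\dagger v_\alpha\|\le a_1$ and $\|\mathcal LF\|\le a_2$ w.o.p., then $\|F\|\le N^\epsilon(a_1a_2)^{1/3}$ w.o.p. for every $\epsilon>0$.

### 2. Local law

**Lemma 6.** *W.o.p., whenever $\eta:=1-t+u\ge N^{-1+\delta}$,*
$$\|\Delta_t(u)\|\le Cu+(N\eta)^{-3/5}.$$

*Proof.* Write $G=G_t(u)$ and $\mathcal G=\langle G\rangle$, and take $v_\alpha=\sqrt t\langle X_\alpha G\rangle$. Then
$$F=\operatorname{div}v=I-(M^{-1}-tS[\Delta]-iu)\mathcal G,$$
$$MF=-\Delta+tMS[\Delta]M+tMS[\Delta]\Delta+iuM\mathcal G.\tag{B2}$$

Let $\Psi=1+\|\langle|G|\rangle\|$. The Ward identity gives $\|\langle GG^\dagger\rangle\|\le\Psi/\eta$. Summing over $e_\beta$ shows that $a_1=O(\Psi/(N^2\eta))$.

To bound $\mathcal LF$, put $A_t=\sqrt t\sum g_\alpha X_\alpha$. We have $\mathcal L\mathcal G=-\langle G(A_t+2tS[\mathcal G])G\rangle$, whose norm is $O(\Psi^2/\eta)$. The operator Cauchy-Schwarz inequality gives
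$$\sum_\alpha\partial_\alpha\mathcal G\,\partial_\alpha\mathcal G^\dagger\le\Psi\,\langle G\,\Sigma[|G|]\,G^\dagger\rangle=O(\Psi^3/\eta),$$
and similarly in the other order. Hence $a_2=O(\Psi^3/\eta)$.

Fix a small $\epsilon>0$. If the lemma holds at all scales above $N^\epsilon\eta$, then $\Psi\lesssim N^\epsilon$. Indeed, $|G|$ is bounded by a constant times a dyadic sum of imaginary parts of resolvents, and $\eta\operatorname{Im}G$ increases with $u$. The same bound is trivial for $\eta\ge N^{-\epsilon}$.

Lemma 5 now gives $\|F\|\le N^{C\epsilon}(N\eta)^{-2/3}$. For $u$ below a small constant, Eq. (B2) and Lemma 4 give $\|\Delta\|\le C(\|\Delta\|^2+u+\|F\|)$. Continuity from $\Delta_0(0)=0$ selects the small solution. For larger $u$ the claim is trivial. Finitely many repetitions reach $\eta=N^{-1+\delta}$. ∎

### 3. Spectral gap

**Lemma 7.** *W.o.p., whenever $\eta_i:=1-t+u_i\ge\eta\ge N^{-1/20}$ for $i=1,2$, every $n\times n$ matrix $Y$ with $\operatorname{Tr}(VY)=0$ satisfies*
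$$\operatorname{Tr}\big[\operatorname{Im}G_t(u_1)\,Y\operatorname{Im}G_t(u_2)\,Y^\dagger\big]\lesssim N^{2c}\eta^{-1/2}\|Y\|_2^2 .$$

*Proof.* Let $Z^{\mathsf t}$ denote the transpose in the factor $\mathbb C^N$. Its norm is also the main obstacle in Ref. [12]. We first use the polynomial method [19] to show that
$$\|G_t(u_i)^{\mathsf t}\|\le N^{1/2+\epsilon}\eta^{-3}\quad\text{w.o.p.}\tag{B3}$$

Let $P$ be a polynomial of degree $q$, bounded by one on a sufficiently large fixed interval. Keep the $n\times n$ coefficients of $K(t)$ fixed and replace $N$ by $N'$. Let $Z$ be the $(1,2)$ block of $P(K(t))$.

By Wick's formula, $\phi(1/N')=\mathbb E\operatorname{Tr}_{\mathbb C^n}(ZZ^\dagger)^p$ is a Laurent polynomial in $1/N'$ of degree at most $pq$. Unitary invariance gives $\phi(1/N')=O(N'^{-p})$ as $N'\to\infty$. Thus $\phi$ is a polynomial vanishing to order $p$ at zero.

Chebyshev's growth bound for $P$ and the Gaussian tail of $\|K(t)\|$ give $|\phi(1/N')|\le2n$ for all $N'\ge N_0=C(pq)^2$. These points are $N_0^{-2}$-dense in $[0,1/N_0]$, so Markov's derivative inequality gives $|\phi|\le4n$ on that interval. Applying the same inequality $p$ times and using Taylor's formula yields
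$$\phi(1/N)\le4n\,(C_pq^4/N)^p.$$
A polynomial of degree $O(\eta^{-1}\log N)$ approximates the resolvent to within $N^{-10}$. All off-diagonal blocks of the resolvent are therefore at most $N^{-1/2+\epsilon}\eta^{-3}$ w.o.p. This proves Eq. (B3).

Now let $G_i$ be $G_t(u_i)$ or its adjoint, and let $M_i$ be $M$ or $M^\dagger$ accordingly. Put $\mathcal P=\langle G_1YG_2\rangle$. We regard $v_\alpha:Y\mapsto\sqrt t\langle X_\alpha G_1YG_2\rangle$ as an $n^2\times n^2$ matrix. Its divergence is
$$F(Y)=Y\langle G_2\rangle-\big(M_1^{-1}-tS[\langle G_1\rangle-M_1]\mp iu_1\big)\mathcal P+tS[\mathcal P]\langle G_2\rangle.\tag{B4}$$
Summing over $e_\beta$ gives the two variance bounds
$$\sum_\alpha\|\langle X_\alpha G_1YG_2\rangle\|_2^2\lesssim N^{-2}\eta^{-4}\|Y\|_2^2,$$
$$\sum_\alpha\|\langle G_2YX_\alpha G_1\rangle\|_2^2=N^{-2}\sum_a\|G_2^{\mathsf t}Y\tau_aG_1^{\mathsf t}\|_2^2\lesssim N^{-2}\|G_1^{\mathsf t}\|^2\eta^{-2}\|Y\|_2^2 .$$
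The last step uses $\langle(G^{\mathsf t})^\dagger G^{\mathsf t}\rangle=\langle G^\dagger G\rangle$. Hence $a_1\lesssim N^{-1+2\epsilon}\eta^{-8}$.

Each term of $\mathcal LF$ contains at most five resolvents and at most one contracted pair of $X_\alpha$. Since $\|\sum X_\alpha^2\|=O(1)$, the Cauchy-Schwarz inequality gives $a_2\lesssim\eta^{-5}$. Lemma 5 yields $\|F(Y)\|_2\le\|Y\|_2$ for all $Y$.

By the Ward identity and Lemma 6, the map $Y\mapsto\mathcal P$ has norm $O((\eta_1\eta_2)^{-1/2})$ in $\|\cdot\|$ and in $\|\cdot\|_1$. By interpolation, the same holds in $\|\cdot\|_2$. Also $\|\Delta_t(u_i)\|=O(\eta_i)$. Equation (B4) therefore gives
$$\|\mathcal P-M_1S[\mathcal P]M_2\|_2\lesssim\eta^{-1/2}\|Y\|_2.$$
Apply Lemma 4 and take the inner product with $Y$, which removes any multiple of $V$. ∎

## Appendix C: Flow to microscopic scales

### 1. Weights and stopping time

From now on, $\eta=\eta_t=1-t+\eta_*$ and $\Lambda=1+1/(D\eta^2)$. For the $O(\log N)$ values $u_j=2^j\eta_*\le2$, put
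$$w=\operatorname{Im}G_t(u_0),\qquad\omega=\sum_j\operatorname{Im}G_t(u_j).$$
These are functions of $K(t)$, and $|G_t(u_0)|\lesssim\omega\lesssim|G_t(u_0)|$. In this appendix, $\hat Y=\omega^{1/2}Y\omega^{1/2}$. It suffices to prove Proposition 2 with this weight at $t=1$.

Let $\theta=\gamma^{1/10}$. We start at time $1-\gamma^8$ and divide the remaining time into *steps* at the times $1-\gamma^8\theta^i\le1-\eta_*$. The number of steps is bounded. Within each step, $\eta$ changes by a factor $O(1/\theta)$. Let $t_L$ be the last dividing time with $\eta_L:=1-t_L\ge N^{-1+\delta}$.

For a family $Y=(Y_j)$ of Hermitian operators, during a step starting at time $s$, define
$$c_j=\frac{\operatorname{Tr}(w_sY_j)}{\operatorname{Tr}w_s},\qquad Y_j^\circ=Y_j-c_j,\qquad\Gamma=\sum_j|\hat Y_j^\circ)(\hat Y_j^\circ| .$$
The Gram operator $\Gamma$ acts on matrices, that is, on $\mathcal H\otimes\bar{\mathcal H}$. We denote its uncentered version by $\bar\Gamma$. Bars $|\cdot|$ around a vector indexed by $j$ denote its Euclidean norm. We use two families:

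- $\mathcal A$ consists of all $X_\alpha$ and all $Y'_\beta=N^{-1/2}e_\beta\otimes I$.
- $\mathcal B$ is an orthonormal Hermitian basis of the $n\times n$ matrices, so that $\langle Z\rangle=\sum_jY_j\operatorname{Tr}(Y_jZ)$.

Without weights or centering, their Gram operators have norms $O(n/N)$ and $1$. For $n\times n$ matrices, set
$$[Y]=D^{-1/2}\|Y\|_2+\eta\|\hat Y\|+\eta\|\widehat{S[Y]}\| .$$

Fix an even integer $m$ with $D^{2/m}\le\gamma^{-1}$. Let $T$ be the first time at which the bound on $\|K(t)\|$, Lemma 6, Lemma 7, or one of the following conditions fails:
$$[\Delta_t(u)]\le\gamma\quad(\eta_*\le u\le\gamma^2),\tag{C1}$$
$$|\operatorname{Tr}(G_t(u)\mathcal A)|\le\gamma^{-20}\sqrt D\quad(\eta_*\le u\le3),\tag{C2}$$
$$\|\Gamma^{\mathcal A}\|_2\le\gamma^{-20}\sqrt{D\Lambda},\qquad\|\Gamma^{\mathcal A}\|_m,\ \|\Gamma^{\mathcal B}\|_m\le\gamma^{-200}\Lambda.\tag{C3}$$
We will show that w.o.p. none of them fails. We first collect their consequences up to time $T$.

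*Traces and centering.* Equations (C1) and (C2) and Lemma 6 give
$$\operatorname{Tr}w\asymp D,\quad\operatorname{Tr}\omega\lesssim D,\quad\|\omega\|_2^2\lesssim D/\eta,\quad|c^{\mathcal B}|\lesssim D^{-1/2},\quad|c^{\mathcal A}|\lesssim\gamma^{-20}D^{-1/2}.$$
Since $\|w/\omega\|_2^2\lesssim D\eta$, recentering at a dividing time changes the vector $c$ by
$$|c_{\rm new}-c_{\rm old}|\lesssim(\eta\|\Gamma\|/D)^{1/2}.\tag{C4}$$
It therefore increases each Schatten norm of $\Gamma$ by at most a factor $\tilde O(1)$. We also have
$$\|\bar\Gamma^{\mathcal A}\|_2\lesssim\gamma^{-20}\sqrt{D\Lambda}+\gamma^{-40}/\eta,\qquad\|\bar\Gamma^{\mathcal A}\|\lesssim\gamma^{-C}/\eta.\tag{C5}$$

*The covariance has a gap.* Let $\hat\Sigma[Z]=\sum_\alpha\hat X_\alpha Z\hat X_\alpha$ and $\Pi[Z]=\omega\operatorname{Tr}(\omega Z)/\varrho$. Both maps are completely positive, and
$$\|\hat\Sigma[I]\|+\|\Pi[I]\|\lesssim\frac1\eta,\qquad\|\hat\Sigma-\Pi\|_{2\to2}\lesssim\frac\gamma\eta,\qquad\|\bar\Gamma^{\mathcal B}\|\lesssim\frac1\eta.\tag{C6}$$
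The first bound follows from Eq. (C1) and Lemma 6. For the others, write $\hat\Sigma=\sum S_{jl}|\hat Y_j)(\hat Y_l|$ in the basis $\mathcal B$, and substitute $\hat Y_j=\hat Y_j^\circ+c_j\omega$. For $\eta\le N^{-1/20}$, Eq. (C3) gives $\|\Gamma^{\mathcal B}\|\le\gamma^2/\eta$, and Eq. (C1) gives $c^TSc=(1+O(\gamma))/\varrho$. For larger $\eta$, center with $V$ in place of $w_s$ and use Lemma 7 instead.

*The drift is small.* The operator $J=\omega^{-1/2}G_t(u)S[\Delta_t(u)]G_t(u)\omega^{-1/2}$ satisfies
$$\|J\|\lesssim\gamma/\eta,\qquad\|J\|_2\lesssim\gamma\sqrt{D/\eta}.\tag{C7}$$
For $u\le\gamma^2$, this follows from Eqs. (C1) and (C6). For larger $u$, Lemma 6 gives $\|\Delta\|=O(u)$, so $\|J\|\lesssim1$ and $\|J\|_2\lesssim\sqrt D$. This suffices because $\eta\lesssim\gamma^8$.

### 2. Schatten norms along the flow

Consider a tensor product of at most four copies of $\mathcal H$ or $\bar{\mathcal H}$. Let $\Omega$ be the tensor product of the corresponding weights $\omega$ or $\bar\omega$. For a Hermitian operator $\mathcal O$ known at time $s$, put $\Gamma_t=\Omega^{1/2}\mathcal O\Omega^{1/2}$. Gram operators are of this form.

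Two quantities drive its growth: a partial trace over one factor, and a contraction of two factors of opposite type. They are
$$\varphi=\frac1D\max_e\|\operatorname{Tr}_e(\omega_e|\Gamma|)\|,\qquad\chi=\frac1D\max_{e,e',f}\operatorname{Tr}\big[\,|f/\omega)(f/\omega|_{ee'}\,|\Gamma|\,\big].$$
Here $f$ runs over products of two operators from $\{G_t(u_j),G_t(u_j)^\dagger\}$. We set $\chi=0$ if all factors have the same type.

**Lemma 8.** *Let $\nu$ be a fixed even integer, or let $\nu=1$ and $\mathcal O\ge0$. Let $T'\le T$ be a stopping time. If two factors have the same type, assume that on $[s,T']$,*
$$\Big\|\sum_\alpha\hat X_\alpha\otimes\hat X_\alpha\Big\|\le\gamma/\eta.\tag{C8}$$
*Let $b\ge\|\Gamma_s\|_\nu$ be known at time $s$. Suppose that w.o.p. $\int_s^{T'}\chi\,dt\lesssim b$ and, if $\nu\ge2$,*
$$\varphi\operatorname{Tr}|\Gamma|^{\nu-1}\lesssim b\,(b+\|\Gamma\|_\nu)^{\nu-1}\quad\text{on }[s,T'].$$
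*Then w.o.p. $\|\Gamma_t\|_\nu\lesssim b$ on $[s,T']$.*

*Proof.* Put $Q_j=G_t(u_j)/\omega$, so that $\|Q_j\|=O(1)$. Equation (B1) gives
$$\omega^{-1/2}\,d\omega\,\omega^{-1/2}=\sum_\alpha Z_\alpha\,db_\alpha+\sum_j\operatorname{Im}J(u_j)\,dt,\qquad Z_\alpha=-\sum_j\operatorname{Im}(Q_j\hat X_\alpha Q_j).$$
Let $\mathcal Z_\alpha=\sum_eZ_\alpha^{(e)}$ and $\Phi=\operatorname{Tr}\Gamma^\nu=\operatorname{Tr}(\Omega\mathcal O)^\nu$. The $J$ terms contribute $\tilde O(\gamma\Phi/\eta)$ to the drift of $\Phi$. The remaining drift is
$$\nu\sum_{e<e'}\sum_\alpha\operatorname{Tr}(Z_\alpha^{(e)}Z_\alpha^{(e')}\Gamma^\nu)+\frac\nu2\sum_{r=1}^{\nu-1}\sum_\alpha\operatorname{Tr}(\mathcal Z_\alpha\Gamma^r\mathcal Z_\alpha\Gamma^{\nu-r}).$$

In the first sum, pairs of the same type contribute $\tilde O(\gamma\Phi/\eta)$ by Eq. (C8). A pair of opposite type produces $\hat\Sigma$ between bounded factors $Q_j$ or $Q_j^\dagger$. The part $\hat\Sigma-\Pi$ contributes $\tilde O(\gamma\Phi/\eta)$. The $Q$ factors turn $\Pi$ into $|f/\omega)(f'/\omega|/\varrho$, which contributes $\tilde O(\chi\|\Gamma\|^{\nu-1})$.

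In the second sum, the eigenbasis of $\Gamma$ shows that each trace is at most $2\||\Gamma|^{1/2}\mathcal Z_\alpha|\Gamma|^{(\nu-1)/2}\|_2^2$. By the triangle inequality, it suffices to bound
$$\operatorname{Tr}\big(\hat\Sigma_e[Q^\dagger|\Gamma|Q]\;Q|\Gamma|^{\nu-1}Q^\dagger\big),$$
where $\hat\Sigma_e$ and $Q\in\{Q_j,Q_j^\dagger\}$ act on the factor $e$. The part $\Pi_e$ gives $\tilde O(\eta^{-1}\varphi\operatorname{Tr}|\Gamma|^{\nu-1})$.

By Eq. (C6) and complete positivity, $\hat\Sigma_e-\Pi_e$ has norm $\tilde O(\gamma/\eta)$ in $\|\cdot\|_2$ and $\tilde O(1/\eta)$ in $\|\cdot\|$. Riesz-Thorin interpolation gives norm $\tilde O(\gamma^{2/\nu}/\eta)$ in $\|\cdot\|_\nu$. This part therefore contributes $\tilde O(\gamma^{2/\nu}\Phi/\eta)$.

For unit vectors $\psi,\psi'$, Eq. (C6) also gives
$$\sum_\alpha|\psi^\dagger\hat X_\alpha\psi'|^2=\psi^\dagger\hat\Sigma[\psi'\psi'^\dagger]\psi\lesssim\gamma/\eta.$$
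Since $\Gamma^\nu\ge0$, the quadratic variation of $\Phi$ has rate $\tilde O(\gamma\Phi^2/\eta)$.

Now consider $\log[\Phi+(b\log^{p}N)^\nu]$ for a large fixed $p$. Because $\int dt/\eta=O(\log N)$, its total drift is bounded above by $O(1)$ w.o.p. Its martingale part has quadratic variation $\tilde O(\gamma)$, so it stays below one w.o.p. ∎

### 3. Growth of the centered means

Fix a step starting at $s$ and a family $Y$. In this subsection, $\eta$ and $\Lambda$ take their values at the end of the step. Suppose that $\|\Gamma\|\le\beta$ and $\|\Gamma\|_2\le\beta_2$ up to $T'\le T$, where $\beta$ and $\beta_2$ are known at time $s$.

Let $\mu_t(u)=\operatorname{Tr}(G_t(u)Y^\circ)$. Its drift is $\operatorname{Tr}(J\hat Y^\circ)$, whose norm is $\tilde O(\gamma\sqrt{D\beta/\eta})$ by Eq. (C7). With $Q=G_t(u)/\omega$, its total quadratic variation has rate
$$\sum_{j,\alpha}|\operatorname{Tr}(\hat Y_j^\circ Q\hat X_\alpha Q)|^2\lesssim\|\Gamma\|_2\|\bar\Gamma^{\mathcal A}\|_2.\tag{C9}$$
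We use the dimension-free exponential bound for Hilbert-space martingales [20], together with a grid in $u$. W.o.p., $|\mu_t(u)-\mu_s(u)|\lesssim\xi$, where
$$\xi^2=\theta^{-2}D\eta\,\big(\gamma^2\beta+\gamma^{-40}\beta_2\sqrt{\Lambda/D}\big).\tag{C10}$$

The definition of $\Gamma$ gives $|\partial_u\mu_s|\lesssim\sqrt{D\|\Gamma_s\|/\eta_s}$ and $|\partial_u^2\mu_t|\lesssim\eta^{-1}\sqrt{D\beta/\eta}$. Comparing $\partial_u(\mu_t-\mu_s)$ with a difference quotient of length $\sqrt\gamma\,\eta$ yields
$$|\partial_u\mu_t|\lesssim\sqrt{D\|\Gamma_s\|/\eta_s}+\frac{\xi}{\sqrt\gamma\,\eta}+\sqrt{\gamma D\beta/\eta}.$$

The same bound holds for $|\operatorname{Tr}(fY^\circ)|$, for every $f$ in the definition of $\chi$. Indeed, for $f=G_t(u_j)G_t(u_l)$ this vector is a divided difference of $\mu_t$. For $f=G_t(u_j)G_t(u_l)^\dagger$ it equals
$$\frac{\mu_t(u_j)-\overline{\mu_t(u_l)}}{i(2-2t+u_j+u_l)}.$$
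Since $\operatorname{Im}\mu_s(u_0)=0$, the numerator is $\tilde O(\xi+(u_j+u_l)\sup|\partial_u\mu_s|)$. As $\chi=\max_f|\operatorname{Tr}(fY^\circ)|^2/D$, we conclude that
$$\int_s^{T'}\chi\,dt\lesssim\|\Gamma_s\|+\gamma^{1/2}\beta+\gamma^{-42}\beta_2\sqrt{\Lambda/D}.\tag{C11}$$

### 4. Closing the estimates

We improve each of Eqs. (C1)–(C3) by a power of $\gamma$, w.o.p. up to time $T$. Since recentering costs only $\tilde O(1)$, this proves that no condition fails before $t=1$.

*Equation (C2).* The initial value is $\tilde O(\gamma^{-9}\sqrt D)$. As in Eq. (C9), the total quadratic variation is bounded by $\int\|\bar\Gamma^{\mathcal A}\|_2^2dt\lesssim\gamma^{-32}D$.

While $\eta\ge N^{-1/2}$, Lemma 6 bounds the drift by $\tilde O(\gamma^{-1}\sqrt D)(u+N^{-1/4})(1-t+u)^{-3/2}$. This integrates to $\tilde O(\gamma^{-1}\sqrt D)$. At later times, Eq. (C7) bounds the drift by
$$\tilde O\big(\gamma\sqrt{D\|\Gamma^{\mathcal A}\|/\eta}+\gamma|c^{\mathcal A}|D/\eta\big),$$
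which integrates to $\tilde O(\gamma^{-19}\sqrt D)$.

*Equation (C3).* For a Gram operator, $\varphi\lesssim\|\sum_j(\hat Y^\circ_j)^2\|/(D\eta)$. For the family $\mathcal A$, we have $\sum_jY_j\omega Y_j=S[\langle\omega\rangle]+\langle\omega\rangle$. Hence Eq. (C1) gives
$$\operatorname{Tr}\Gamma^{\mathcal A}\lesssim D,\qquad\varphi^{\mathcal A}\lesssim1/(D\eta^2).$$
For the family $\mathcal B$, we use the identity
$$\sum_jY_j\omega Y_j=N^{-1}\operatorname{Tr}_{\mathbb C^n}\omega=\sum_\beta Y'_\beta\operatorname{Tr}(Y'_\beta\omega).$$
Equations (C2) and (C3) then give
$$\operatorname{Tr}\Gamma^{\mathcal B}\lesssim\gamma^{-40}D,\qquad\varphi^{\mathcal B}\lesssim\frac{\gamma^{-20}}{\sqrt D\,\eta}\Big(\|\Gamma^{\mathcal A}\|^{1/2}+\frac{|c^{\mathcal A}|}\eta\Big)+\Lambda\lesssim\gamma^{-120}\Lambda.$$

In each step, we apply Lemma 8, stopping also when $\|\Gamma\|_\nu$ reaches $\beta=\gamma^{-1/4}b$. In the choices of $b$ below, $\eta$ and $\Lambda$ are taken at the end of the step. There are three cases.

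- For $\mathcal A$ and $\nu=2$, take $b=\|\Gamma_s\|_2+1/\eta$ and $\beta_2=\beta$. Since $\sqrt{\Lambda/D}\lesssim1/d$, Eq. (C11) is $\tilde O(b)$. Also, $\varphi\operatorname{Tr}\Gamma\lesssim b^2$.
- For either family and $\nu=m$, take $b=\|\Gamma_s\|_m+\gamma^{-130}\Lambda$. The trace bounds allow $\beta_2=\tilde O(\gamma^{-20}\sqrt{D\beta})$, so Eq. (C11) is again $\tilde O(b)$. The other hypothesis follows from $D^{2/m}\varphi\lesssim b$.
- For a single operator and $\nu=1$, take $b=\|\Gamma_s\|$ and $\beta_2=\beta$.

In each case $\|\Gamma_t\|_\nu\lesssim b$, so the additional stop does not occur. Initially, $\|\Gamma^{\mathcal A}\|_2\lesssim\gamma^{-17}\sqrt D$, and both $m$-norms are $\tilde O(\gamma^{-18})$. After boundedly many steps, we obtain
$$\|\Gamma^{\mathcal A}\|_2\lesssim\gamma^{-17}\sqrt{D\Lambda},\qquad\|\Gamma^{\mathcal A}\|_m+\|\Gamma^{\mathcal B}\|_m\lesssim\gamma^{-131}\Lambda.$$
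The third case also shows that a Hermitian $Y$ known at a dividing time $s$ satisfies
$$\|\hat Y^\circ\|_2\big|_t\lesssim\|\hat Y^\circ\|_2\big|_s\qquad(t\ge s).\tag{C12}$$

*Equation (C1).* Up to $t_L$, Lemma 6 gives $\|\Delta_t(u)\|\lesssim\gamma^2$. In a later step, expansion in the basis $\mathcal B$ gives
$$\Delta_t(u)-\Delta_s(u)=\sum_j[\mu_t(u)-\mu_s(u)]_jY_j+\operatorname{Tr}[G_t(u)-G_s(u)]\frac{\langle w_s\rangle}{\operatorname{Tr}w_s}.\tag{C13}$$
Put $r=\eta_L+1/(D\eta)$, which increases with $t$. By Eq. (C10), the first term has $\|\cdot\|_2$ norm $\tilde O(\gamma^{-C}\sqrt{Dr})$.

For the scalar $D^{-1}\operatorname{Tr}G_t(u)$, Eq. (C5) bounds the total quadratic variation by $\tilde O(\gamma^{-C}/d)$. Its drift is $D^{-1}\operatorname{Tr}(\langle G_t^2\rangle S[\Delta_t])$. The last bound in Eq. (C6) gives $\|\langle G_t^3\rangle\|_2\lesssim\sqrt D/\eta^2$. Comparing $\langle G_t^2\rangle$ with a difference quotient of $\Delta_t$ of length $\sqrt\gamma\,\eta$, we obtain $\|\langle G_t^2\rangle\|_2\lesssim\sqrt{\gamma D}/\eta$. The scalar therefore changes by $\tilde O(\gamma^{3/2})$.

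Since $\langle w_s\rangle=V+\operatorname{Im}\Delta_s(u_0)$, induction over the steps in Eq. (C13) gives a decomposition
$$\Delta_t(u)=\Delta'+\Delta'',\qquad\|\Delta'\|\lesssim\gamma^{3/2},\qquad\|\Delta''\|_2\lesssim\gamma^{-C}\sqrt{Dr}.\tag{C14}$$
By Eq. (C3) for $\mathcal B$,
$$[\Delta'']\lesssim\gamma^{-C}\sqrt{(1+D\eta^2)\,r}\lesssim\gamma^{-C}d^{-1/2},$$
where we used $D\eta_L^3\le\gamma^{-C}N^{-7/10}$. Hence $[\Delta_t(u)]\lesssim\gamma^{3/2}$, as required.

### 5. The covariance tensor

Let $c_\alpha$ and $c=(c_j)$ be the centerings of $X_\alpha$ and $\mathcal B$ chosen at $t_L$. We keep them fixed from now on. Put
$$\bar c=\frac{\langle w_{t_L}\rangle}{\operatorname{Tr}w_{t_L}},\qquad\sigma=\operatorname{Tr}(\bar c\,S[\bar c]),\qquad U=S[\bar c]/\sigma .$$
Lemma 6 gives the bounds on $U$ and $\sigma$ in Proposition 2. Equation (C2) gives $\kappa\lesssim\gamma^{-40}$. The bound $\kappa\lesssim nN^{-\delta}$ follows from $\sum_\alpha|\operatorname{Tr}(wX_\alpha)|^2\lesssim(n/N)\|w\|_2^2$ at $t_L$.

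By Eqs. (C3) and (C4), the Gram operators with these fixed centerings have norm $\tilde O(\gamma^{-C}r/\eta)$ for $t\ge t_L$. In particular,
$$\|\hat{\bar X}\|\,\|\omega\|+(\sigma+\kappa/\varrho)\|\omega\|^2\lesssim\gamma^{-C}r/\eta.\tag{C15}$$

View $\mathcal T$ as a vector in $\mathcal H\otimes\bar{\mathcal H}\otimes\mathcal H\otimes\bar{\mathcal H}$. Contracting two factors of opposite type with $f$ gives one of
$$\sum_\alpha\operatorname{Tr}(fX_\alpha^\circ)X^\circ_\alpha-\sigma UfU,\qquad\Sigma[f]-\sigma U\operatorname{Tr}(Uf)-\bar Xf-f\bar X-\frac\kappa\varrho f.$$
After weighting with $\omega^{1/2}$ on both sides, each has $\|\cdot\|_2$ norm $\tilde O(\gamma^{-C}r/\eta)\|f/\omega\|_2$. For the first, use the Gram bound for $\mathcal A$ and Eq. (C15). For the second, note that $\Sigma-\sigma|U)(U|$ has the bounded matrix $S-Scc^TS/\sigma$ in the basis $\mathcal B$. This matrix annihilates $c$, so the centered Gram bound for $\mathcal B$ applies. Thus, for $\mathcal O=|\mathcal T)(\mathcal T|$,
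$$\chi\lesssim\gamma^{-C}r^2/\eta^3 .$$

We now stop if Eq. (C8) fails after $t_L$, and apply Lemma 8 twice in each step. The first application is to $|\mathcal T)(\mathcal T|$ with $\nu=1$. Equation (C3) bounds the value at $t_L$, and we obtain
$$\|\hat{\mathcal T}\|_2\lesssim\gamma^{-C}h,\qquad h=\sqrt D+1/\eta_L+r/\eta.\tag{C16}$$

The second application is to $\mathcal O=\mathcal T$ on $\mathcal H\otimes\mathcal H$ with $\nu=m$. Here $\chi=0$ and
$$\varphi\le\|\omega\|_2\|\hat{\mathcal T}\|_2/D\lesssim\gamma^{-C}h/\sqrt{D\eta}.$$
Since $\sum_\beta e_\beta\otimes e_\beta$ is a swap, $\|\mathcal T\|\lesssim\gamma^{-C}/N$. Hence
$$\|\hat{\mathcal T}\|\lesssim\gamma^{-C}\big(N^{1-2\delta}+h/\sqrt{D\eta}\big).\tag{C17}$$
Equations (6), (C15), and (C17) give $\eta\|\sum\hat X_\alpha\otimes\hat X_\alpha\|\lesssim\gamma^{-C}d^{-1/2}\ll\gamma$. Equation (C8), which holds at $t_L$, therefore never fails.

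### 6. Proof of Proposition 2

At $t=1$, we have $\eta_*h\lesssim1/d$ and $\eta_*N^{1-2\delta}\le d^{-3/2}$. Thus Eqs. (C16) and (C17) give Eq. (5).

At $t_L$, the operator $\bar X$ is centered and $\|\hat{\bar X}\|_2\lesssim\gamma^{-C}\sqrt{\Lambda/D}\lesssim\gamma^{-C}N^{-\delta}$. By Eq. (C12), its recentered version keeps this bound. By Eq. (C4), the total recentering is $\tilde O(\gamma^{-C}N^{-\delta/2}/D)$. Therefore
$$D|\operatorname{Tr}(\bar Xf)|\lesssim\gamma^{-C}(dN^{-\delta}+N^{-\delta/2})\,\mathcal N(f),$$
which completes (iii).

Part (i) follows from Eq. (C14). We bound $\operatorname{Tr}(S[\Delta']f)$ using $\|f\|_1$, and $\operatorname{Tr}(S[\Delta'']f)$ using Eq. (C3) for $\mathcal B$.

For (ii), we may take $Y$ Hermitian. Equation (C12) gives $\|\hat Y^\circ\|_2\lesssim\gamma^{-8}\sqrt D$ throughout the flow. At the last dividing time with $\eta\ge N^{-1/2}$, its centering is $O(N^{-3/10})$ by Lemma 6. By Eq. (C4), the centering later changes by $\tilde O(\gamma^{-9}N^{-1/4})$. Hence
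$$\eta_*\|\hat Y\|_2\lesssim\gamma^{-9}\big(d/\sqrt D+N^{-1/4}\sqrt d\big)\lesssim N^{-1/5}.\qquad∎$$
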